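\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tM}{\widetilde{\mathcal{M}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\spn}{span}
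\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Fl}{Fl}

\title{The H\"older Stratification for Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a canonical stratification of semidefinite feasibility problems in which every instance, however degenerate, is regular along its own stratum. To each subspace $L\subseteq\Sy^n$ we attach a weighted flag that records the exact H\"older exponents of the approximate solutions of $X\in L$, $X\succeq0$. The discrete invariants of this flag partition the Grassmannian into finitely many immersed analytic submanifolds of explicit codimension. Along each of them the flag, and locally a solution of maximal rank, vary analytically. We draw three consequences for semidefinite programs that have affine constraints and possess a KKT pair. None requires a constraint qualification, a second order condition or strict complementarity. First, for a linear or convex quadratic objective, some KKT pair is part of a nonsingular solution of a system of quadratic equations of polynomial size. Second, for a linear objective, the programs without a KKT error bound of order $2^{-r}$ have codimension at least $r^3/8-O(r^2)$, and the constant $1/8$ is sharp. Hence the worst H\"older exponent in generic $k$-parameter families, over all problem sizes, is $\Theta(4^{-k^{1/3}})$. Third, for a linear or convex quadratic objective, a parameter-free Gauss--Newton method with polynomially many real arithmetic operations per step converges globally and R-quadratically to a KKT pair. We do not bound the number of steps that precede the quadratic phase.

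\medskip\noindent\textbf{Key words:} semidefinite programming; stratification; degeneracy; H\"older error bound; singularity degree; genericity; Gauss--Newton
\end{abstract}

\section{Introduction}

Consider the semidefinite program (SDP)
\begin{equation}\label{prog}
\begin{aligned}
\min_{x\in\R^m}\quad & f(x):=\tfrac12\la x,Hx\ra+\la h,x\ra\\
\text{s.t.}\quad & g(x):=A_0+x_1A_1+\dots+x_mA_m\in\Sy^n_+,
\end{aligned}
\end{equation}
where $A_0,\dots,A_m\in\Sy^n$, $h\in\R^m$ and $H\succeq0$. We call it linear if $H=0$. Put $\cA y:=(\la A_i,y\ra)_{i=1}^m$. The Karush--Kuhn--Tucker (KKT) pairs $z=(x,y)$ are the zeros of
\begin{equation}\label{kkt}
F(z):=\begin{bmatrix}Hx+h+\cA y\\ -g(x)+\Pi_{\Sy^n_+}(g(x)+y)\end{bmatrix},
\end{equation}
where $\Pi_{\Sy^n_+}$ is the metric projection onto the positive semidefinite cone.

Lipschitz stability of a KKT pair and fast convergence of Newton's method are classically derived from strong regularity. This amounts to constraint nondegeneracy together with the strong second order sufficient condition \cite{Sun}. It holds for generic linear SDPs, which are nondegenerate and strictly complementary \cite{AHO}. It can fail for structured problems, and also for individual members of a generic family of problems.

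Bao, Ding, Feng and Li \cite{BDFL} proposed to recover regularity by stratification. They partition the primal--dual space by the inertia of $g(x)+y$, and show that $F$ is smooth on each stratum. Its differential along the stratum is injective under two weak conditions from \cite{FDL}, the weak second order condition (W-SOC) and the weak strict Robinson constraint qualification. They call the resulting property stratum-restricted strong metric regularity. They also design a globalized Gauss--Newton method, whose fast convergence requires the second order sufficient condition and the strict Robinson constraint qualification. Their theory allows general smooth $f$ and $g$, which we do not treat. It remains conditional, however, even for linear problems of order three: in Example~\ref{ex} the differential has a kernel at every KKT pair. This raises the question that we answer here.
\begin{quote}
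\emph{Is there a stratification along which every SDP is regular, and which is explicit enough to compute with?}
\end{quote}
General semialgebraic geometry \cite{BCR} provides some partition of the data on whose pieces a solution is analytic. It does not say what the pieces are, how large they are, or whether they can be handled by equations of moderate size.

Degenerate SDPs are usually studied through facial reduction \cite{BW}. Sturm \cite{Sturm} proved an error bound of order $2^{-s}$, where the singularity degree $s$ is the least number of reduction steps; see \cite{Pataki} for recent work on its relation to strict complementarity. Convergence rates along central paths are studied in \cite{SWW,BM}, and the ramification of these paths is related to superlinear convergence of interior-point methods in \cite{MST}. The iterative refinement of \cite{MAST} reduces the duality gap quadratically, but solves an SDP at each step. On the geometric side, Jiang and Sturmfels \cite{JS} describe the hypersurface swept out by projections with a nonclosed image of $\Sy^n_+$, and Cheung, Cucker and Pe\~na \cite{CCP} stratify degenerate polyhedral cones.

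Closest to our algebraic result is the work of Kolmogorov, Naldi and Zapata \cite{KNZ}. They construct a small polynomial system in which a solution of a degenerate SDP is an isolated real zero. The zero may be singular, and they point out that Newton's method can then be slow or diverge. General remedies for singular zeros do not have polynomial cost. Each step of the deflation in \cite{LVZ} roughly doubles the number of unknowns, and the cost of the iteration in \cite{Lecerf} grows with the multiplicity.

In this paper we stratify the data, and refine the inertia. The KKT set of \eqref{prog} is a slice of a cone $L\cap\Sy_+$, where $L$ is a subspace of symmetric matrices. The inertia distinguishes three blocks $\alpha,\beta,\gamma$. We give $\alpha$ the weight $0$ and $\gamma$ the weight $1$, and resolve the degenerate block $\beta$ into a flag with rational weights in between. This \emph{H\"older flag} is characterized by two strict feasibility conditions (Theorem~\ref{thm:flag}). The main point is that it is infinitesimally rigid: it cannot be moved to first order without changing the position of $L$ relative to it. Consequently, the subspaces with given discrete invariants form an immersed analytic submanifold of explicit codimension, and stratum-restricted regularity holds at every one of them (Theorem~\ref{thm:strat}).

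Two structural results follow. Every problem \eqref{prog} with a KKT pair has one that extends to a nonsingular solution of $O((n+m)^4)$ quadratic equations (Theorem~\ref{thm:system}). Like an optimal basis in linear programming, the system is specified by a short combinatorial label. Next, the codimension formula determines how rare bad conditioning is. Linear SDPs that have a KKT pair but no error bound of order $2^{-r}$ first appear in codimension $r^3/8+O(r^2)$ (Theorem~\ref{thm:cube}). Thus in a generic $k$-parameter family the worst-case exponent $2^{-\Theta(n)}$ improves to a constant times $4^{-k^{1/3}}$, and this is sharp up to the constant.

On the algorithmic side, we read the discrete invariants off a central path and apply the Gauss--Newton method to the flag. For every problem \eqref{prog} with a KKT pair, the method comes within distance $\epsilon$ of one in
\[
K+O\bigl((n+m)^8\log\log(1/\epsilon)\bigr)
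\]
real arithmetic operations (Theorem~\ref{thm:alg}). The implied constant is absolute. The term $K$ depends on the data but not on $\epsilon$, and we give no bound for it.

The pattern of the rigidity argument comes from geometric invariant theory. There an unstable vector has a canonical weighted flag \cite{Kempf}, which persists in the associated graded limit \cite{RR} and yields smooth strata \cite{Hesselink}. Our flag is defined by positivity instead of a numerical criterion, and we use none of those theorems.

Section~\ref{sec:pre} fixes the notation and reduces KKT systems to subspaces. Section~\ref{sec:strat} constructs the stratification and studies it on and across strata. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:conc} concludes. Two technical proofs are given in the appendices.

\section{Preliminaries}\label{sec:pre}

The space $\Sy^n$ has dimension $N=n(n+1)/2$ and carries the trace inner product and its norm. We use the following notation.
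\begin{itemize}\itemsep0pt
\item $Q\cdot X:=QXQ^\top$. For invertible $Q$ and a subspace $L$, $(Q\cdot L)^\perp=Q^{-\top}\cdot L^\perp$.
\item A \emph{position} is a pair $a=(i,j)$ with $i\le j$, and $X_a:=X_{ij}$.
\item $E_{ii}:=e_ie_i^\top$, and $E_{ij}:=e_ie_j^\top+e_je_i^\top$ for $i\neq j$.
\item $\Gr_d$ is the Grassmannian of $d$-dimensional subspaces of $\Sy^n$.
\item $\varphi(t)\asymp\psi(t)$ means that, for small $t>0$, each side is at most a constant multiple of the other. For matrices this refers to the Loewner order.
\end{itemize}
We use standard facts on semialgebraic sets \cite{BCR}. A positive semialgebraic function of $t$ is asymptotic to a positive multiple of a rational power of $t$ as $t\downarrow0$, and a bounded semialgebraic function has a limit. A semialgebraic set is a finite union of manifolds, and semialgebraic maps do not increase dimension. If all fibers of a semialgebraic surjection have dimension $p$, then the dimensions of its domain and its image differ by $p$.

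\subsection{From KKT systems to subspaces}\label{sec:red}

Put $v:=Hx+h+\cA y$. The pair $(x,y)$ is a KKT pair if and only if $v=0$, $g(x)\succeq0$, $y\preceq0$ and $\la g(x),-y\ra\le0$. When $v=0$, the last inequality reads $\la x,Hx\ra\le\la A_0,y\ra-\la h,x\ra$. Hence the KKT set is defined by the linear matrix inequality (LMI)
\begin{equation}\label{kktlmi}
\Diag\left(1,\ g(x),\ -y,\ \begin{bmatrix}H&Hx\\(Hx)^\top&\la A_0,y\ra-\la h,x\ra\end{bmatrix},\ \Diag(v),\ -\Diag(v)\right)\succeq0,
\end{equation}
which has order $2n+3m+2$. It therefore suffices to study a general LMI, whose order we again call $n$:
\begin{equation}\label{lmi}
M(1,z)\succeq0,\qquad\text{where}\quad M(u):=u_0M^0+\dots+u_{d-1}M^{d-1}\in\Sy^n .
\end{equation}
We assume that $M(u)_{11}=u_0$, which a leading block $1$ ensures. We also assume that the $M^k$ are linearly independent, which is achieved by setting redundant variables to zero. Let $L:=\spn\{M^0,\dots,M^{d-1}\}$.

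The range of a sum of positive semidefinite matrices is the sum of their ranges. So the range of an element of maximal rank in $L\cap\Sy^n_+$ contains the range of every other element. If \eqref{lmi} is feasible, each such element therefore has $u_0>0$, and $z=(u_1,\dots,u_{d-1})/u_0$ is a solution of maximal rank.

\subsection{Weighted flags and initial subspaces}

A \emph{weight vector} is a vector $\lambda$ with $0\le\lambda_1\le\dots\le\lambda_n\le1$. We set
\[
\alpha:=\{i\mid\lambda_i=0\},\qquad\beta:=\{i\mid0<\lambda_i<1\},\qquad\gamma:=\{i\mid\lambda_i=1\}.
\]
The position $a=(i,j)$ has weight $w(a):=\lambda_i+\lambda_j$. Let $\Sy_c$ be the space of symmetric matrices supported on the positions of weight $c$, and let $N_c$ be its dimension. The spaces $\Sy_{\le c}$ and $\Sy_{\ge c}$ are defined in the same way. Thus $\Sy_0$ is the $\alpha\alpha$-block and $\Sy_2$ is the $\gamma\gamma$-block. We write $X_{[c]}$ for the component of $X$ in $\Sy_c$. With $D_t:=\Diag(t^{\lambda_1},\dots,t^{\lambda_n})$ we have $D_t\cdot X=\sum_ct^cX_{[c]}$.

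The \emph{initial subspace} of $L\in\Gr_d$ is
\[
\ini(L):=\bigoplus_c\ \{X_{[c]}\mid X\in L\cap\Sy_{\le c}\}.
\]
Let $d_c(L)$ be the dimension of the summand of weight $c$, so that $\sum_{c'\le c}d_{c'}(L)=\dim(L\cap\Sy_{\le c})$. Both $\ini(L)$ and $\ini(L)^\perp$ are \emph{graded}, that is, they contain all components of their elements. Choose matrices $X^k\in L\cap\Sy_{\le c_k}$ whose components $X^k_{[c_k]}$ form a basis of $\ini(L)$. The $X^k$ form a basis of $L$, and
\begin{equation}\label{adapted}
t^{c_k}D_t^{-1}\cdot X^k\to X^k_{[c_k]}\qquad(t\downarrow0).
\end{equation}
Consequently, in the Grassmannian,
\begin{equation}\label{limit}
D_t^{-1}\cdot L\to\ini(L)\qquad\text{and}\qquad D_t\cdot L^\perp\to\ini(L)^\perp .
\end{equation}

An invertible matrix $Q$ with rows $q_1^\top,\dots,q_n^\top$ defines the \emph{weighted flag} $V=(V_c)_{c\in\R}$, where $V_c:=\spn\{q_i\mid\lambda_i\ge c\}$. We call $Q$ a \emph{frame} of $V$. The flag determines $\lambda$. Its other frames are the matrices $UQ$ with $U$ invertible and block upper triangular, that is, $U_{ij}=0$ if $\lambda_i>\lambda_j$. Such a $U$ preserves each $\Sy_{\le c}$, and
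\begin{equation}\label{change}
\ini(U\cdot L)=U_0\cdot\ini(L),
\end{equation}
where $U_0$ is the block diagonal part of $U$. The flags with weight vector $\lambda$ form an analytic manifold $\Fl_\lambda$. A chart around $V$ is given by the frames $(I+B)Q$ with $B$ in
\[
\Bb_\lambda:=\{B\in\R^{n\times n}\mid B_{ij}=0\text{ unless }\lambda_i>\lambda_j\}.
\]

\subsection{Bases and tableaux}

Let $\cI$ be a set of $d$ positions such that $X\mapsto(X_b)_{b\in\cI}$ is injective on $L\in\Gr_d$. For $b\in\cI$, let $R^b=R^b(L)$ be the element of $L$ with entry $1$ at $b$ and entry $0$ at the other positions of $\cI$. The numbers $R^b_a$ with $a\notin\cI$ form the \emph{tableau} of $L$. They are the usual analytic coordinates on $\Gr_d$. We single out the part
\[
\Phi_\cI(L):=\bigl(R^b_a\ :\ b\in\cI,\ a\notin\cI,\ w(a)>w(b)\bigr).
\]
We call $\cI$ a \emph{basic set} of $L$ if, in addition, it contains exactly $d_c(L)$ positions of weight $c$ for every $c$.

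\begin{lemma}\label{lem:tab}
Every subspace has a basic set. A set $\cI$ as above is basic if and only if $\Phi_\cI(L)=0$. In that case the matrices $R^b_{[w(b)]}$, $b\in\cI$, form a basis of $\ini(L)$.
\end{lemma}

\begin{proof}
Regard the entries as linear functionals on $L$. Those of weight greater than $c$ span a space of dimension $\sum_{c'>c}d_{c'}(L)$. A greedy choice of independent entries, in order of decreasing weight, therefore gives a basic set. If $\cI$ is basic, this space is spanned by the members of $\cI$ of weight greater than $c$. Taking $c=w(b)$ gives $R^b\in\Sy_{\le w(b)}$, so $\Phi_\cI(L)=0$. Conversely, if $\Phi_\cI(L)=0$, then the $R^b_{[w(b)]}$ are $d$ independent elements of $\ini(L)$. They form a basis, and hence $\cI$ is basic.
\end{proof}

\section{The H\"older stratification of the Grassmannian}\label{sec:strat}

We first attach a weighted flag to every subspace. Its defining property is that, in the limit \eqref{limit}, both the primal and the dual problem become strictly feasible once one corner block is left free.

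\begin{definition}\label{def:bal}
A weighted flag with frame $Q$ is \emph{balanced} for $L$ if there are matrices
\begin{equation}\label{bal}
X^\circ\in\ini(Q\cdot L)+\Sy_2\quad\text{and}\quad S^\circ\in\ini(Q\cdot L)^\perp+\Sy_0\qquad\text{with}\quad X^\circ\succ0,\ S^\circ\succ0 .
\end{equation}
\end{definition}

By \eqref{change}, the definition does not depend on the frame. Since the subspaces in \eqref{bal} are graded,
\begin{equation}\label{primes}
X':=X^\circ-X^\circ_{[2]}\in\ini(Q\cdot L),\qquad S':=S^\circ-S^\circ_{[0]}\in\ini(Q\cdot L)^\perp .
\end{equation}
A balanced flag determines the shape of the sets of approximate solutions
\[
\cK_t(L):=\{Y\succeq0\mid\|Y\|\le1,\ \dist(Y,L)\le t^2\}.
\]

\begin{lemma}\label{lem:shape}
Suppose that the identity is a frame of a balanced flag for $L$. Then, as $t\downarrow0$,
\begin{itemize}\itemsep0pt
\item[(a)] $D_t^{-1}\cdot Y$ is bounded uniformly over $Y\in\cK_t(L)$;
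\item[(b)] there are $Y_t\in\cK_t(L)$ with $Y_t\asymp D_t^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{limit}, there are $S'_t\in D_t\cdot L^\perp$ with $S'_t\to S'$. Put
\[
S_t:=t^2D_t^{-1}\cdot(S'_t+S^\circ_{[0]})=t^2D_t^{-1}\cdot S'_t+t^2S^\circ_{[0]} .
\]
The first term on the right lies in $L^\perp$, and it is bounded because $\lambda_i\le1$. Hence $\la Y,S_t\ra=O(t^2)$ uniformly over $Y\in\cK_t(L)$. Since $S_t\asymp t^2D_t^{-2}$, this bounds the trace of the positive semidefinite matrix $D_t^{-1}\cdot Y$.

(b) Choose $X'_t\in D_t^{-1}\cdot L$ with $X'_t\to X'$. The matrix $D_t\cdot(X'_t+X^\circ_{[2]})$ is bounded, lies in $L+t^2X^\circ_{[2]}$, and is $\asymp D_t^2$. A fixed positive multiple of it lies in $\cK_t(L)$.
\end{proof}

Existence is proved with the central path
\begin{equation}\label{path}
X(t):=\operatorname*{argmin}\{\tr X-\log\det X\mid X\in L+t^2I,\ X\succ0\},\qquad0<t\le1 .
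\end{equation}
The problem is feasible and its objective is strictly convex with compact level sets. Its solution is characterized by $X(t)\succ0$, $X(t)-t^2I\in L$ and $X(t)^{-1}-I\in L^\perp$. In particular, it is semialgebraic in $t$.

\begin{theorem}\label{thm:flag}
Every subspace $L\subseteq\Sy^n$ has exactly one balanced flag, namely
\begin{equation}\label{Vc}
V_c=\Bigl\{q\in\R^n\ \Big|\ \max_{Y\in\cK_t(L)}q^\top Yq=O(t^{2c})\text{ as }t\downarrow0\Bigr\}.
\end{equation}
It has a frame $\overline Q$ with $\overline Q\cdot X(t)\asymp D_t^2$.
\end{theorem}

\begin{proof}
\emph{Uniqueness.} Let $Q$ be a frame of a balanced flag. Each of the sets $Q\cdot\cK_t(L)$ and $\cK_t(Q\cdot L)$ lies in a fixed multiple of the other. By Lemma~\ref{lem:shape}, the maximum in \eqref{Vc} for $q=Q^\top v$ is therefore $\asymp\|D_tv\|^2$. This is $O(t^{2c})$ exactly when $v$ is supported on $\{i\mid\lambda_i\ge c\}$, which proves \eqref{Vc}.

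\emph{Existence.} The identity $\la X(s)-s^2I,X(t)^{-1}-I\ra=0$ reads
\[
\la X(s),X(t)^{-1}\ra=\tr X(s)+s^2\tr X(t)^{-1}-ns^2 .
\]
For $s=t$ it gives $\tr X(t)+t^2\tr X(t)^{-1}\le2n$. For $s\le t$ its right-hand side is then at most $4n$. Thus
\begin{equation}\label{mono}
\frac{t^2}{2n}I\preceq X(t)\preceq2nI,\qquad X(s)\preceq4nX(t)\quad(s\le t).
\end{equation}
For $q\ne0$ we have $q^\top X(t)q\asymp t^{2\nu(q)}$ with a rational $\nu(q)\in[0,1]$. The sets $\{q\mid\nu(q)\ge c\}\cup\{0\}$ are nested subspaces, so they form a weighted flag. Let $\lambda$ be its weight vector and $\overline Q$ an orthogonal frame. The path \eqref{path} is equivariant under orthogonal matrices, so we may assume $\overline Q=I$.

The positive definite matrix $D_t^{-1}\cdot X(t)$ is semialgebraic in $t$ and has a bounded diagonal. Hence it converges to some $X^\circ\succeq0$. We claim that $X^\circ\succ0$. Take $s=t/2$ in \eqref{mono}, apply $D_t^{-1}$, and let $t\downarrow0$. This gives
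\[
D_{1/2}\cdot X^\circ\preceq4nX^\circ,
\]
so $\ker X^\circ$ is invariant under $D_{1/2}$. If the kernel were nonzero, it would contain an eigenvector $q$ of $D_{1/2}$. Such a vector is supported on $\{i\mid\lambda_i=c\}$ for some $c$, and therefore has $\nu(q)=c$. But $t^{-2c}q^\top X(t)q\to q^\top X^\circ q=0$, a contradiction. This proves the claim, and also $X(t)\asymp D_t^2$.

Finally, \eqref{limit} shows that
\begin{align*}
D_t^{-1}\cdot(X(t)-t^2I)&\to X^\circ-\sum_{i\in\gamma}E_{ii}\in\ini(L),\\
D_t\cdot(X(t)^{-1}-I)&\to(X^\circ)^{-1}-\sum_{i\in\alpha}E_{ii}\in\ini(L)^\perp .
\end{align*}
So \eqref{bal} holds with $S^\circ=(X^\circ)^{-1}$.
\end{proof}

\begin{definition}
The balanced flag $V(L)$ is the \emph{H\"older flag} of $L$. The \emph{type} of $L$ is $\tau=(\lambda,(d_c)_c)$, where $\lambda$ is the weight vector of $V(L)$ and $d_c:=d_c(Q\cdot L)$ for any frame $Q$ of $V(L)$. The \emph{stratum} and the \emph{lifted stratum} of a type $\tau$ are
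\[
\cM_\tau:=\{L\in\Gr_d\mid L\text{ has type }\tau\},\qquad\tM_\tau:=\{(L,V(L))\mid L\in\cM_\tau\}\subseteq\Gr_d\times\Fl_\lambda .
\]
\end{definition}

Both sets are semialgebraic, because for fixed $\lambda$ condition \eqref{bal} is a first order formula. The type determines the maximal rank and the exact order of the error bound.

\begin{proposition}\label{prop:eb}
Let $L$ have type $\tau$, let $Q$ be a frame of $V(L)$, and put $c_*:=\min(\{c>0\mid d_c>0\}\cup\{2\})$.
\begin{itemize}\itemsep0pt
\item[(a)] $Q\cdot(L\cap\Sy^n_+)\subseteq\Sy_0$, and the maximal rank in $L\cap\Sy^n_+$ is $|\alpha|$.
\item[(b)] $\theta(L):=c_*/2$ is the largest $\theta\in(0,1]$ for which there is a constant $\kappa$ with
\[
\dist(Y,L\cap\Sy^n_+)\le\kappa\dist(Y,L)^\theta\qquad\text{for all }Y\succeq0,\ \|Y\|\le1 .
\]
\item[(c)] The singularity degree of $L$ is at most the number of distinct positive weights.
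\end{itemize}
\end{proposition}

\begin{proof}
We may assume $Q=I$.

(a) The inclusion follows from Lemma~\ref{lem:shape}(a) as $t\downarrow0$. The matrix $X^\circ_{[0]}$ lies in $\ini(L)\cap\Sy_0=L\cap\Sy_0$, and its $\alpha\alpha$-block is positive definite.

(b) Let $Y\in\cK_t(L)$, and write its projection onto $L$ as $Y_L=\sum_k\xi_kX^k$ in the basis of \eqref{adapted}. Since $\|Y-Y_L\|\le t^2$, Lemma~\ref{lem:shape}(a) shows that $D_t^{-1}\cdot Y_L$ is bounded. By \eqref{adapted}, $\xi_k=O(t^{c_k})$. So $Y':=\sum_{c_k=0}\xi_kX^k\in L\cap\Sy_0$ is within $O(t^{c_*})$ of $Y$. Adding $O(t^{c_*})$ times $X^\circ_{[0]}$ to $Y'$ makes it positive semidefinite. This proves the bound with $\theta=c_*/2$.

If $c_*<2$, choose $k$ with $c_k=c_*$. For a small fixed $\sigma>0$, Lemma~\ref{lem:shape}(b) and \eqref{adapted} show that both $Y_t/2$ and $(Y_t+\sigma t^{c_*}X^k)/2$ lie in $\cK_t(L)$. Since $X^k\notin\Sy_0$, one of them has distance at least a constant times $t^{c_*}$ from $\Sy_0$. By (a), no larger $\theta$ is possible.

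(c) Computing the second limit in \eqref{limit} with a basis of $L^\perp$ adapted to the spaces $\Sy_{\ge c}$ gives $\ini(L)^\perp\cap\Sy_c=\{S_{[c]}\mid S\in L^\perp\cap\Sy_{\ge c}\}$. So for each positive weight $\mu$ there is an $S\in L^\perp\cap\Sy_{\ge2\mu}$ with $S_{[2\mu]}=S^\circ_{[2\mu]}$. Its principal submatrix on $\{i\mid\lambda_i\le\mu\}$ is positive definite on the block $\{i\mid\lambda_i=\mu\}$ and zero elsewhere. In order of decreasing $\mu$, these matrices form a facial reduction sequence. By (a), it ends at the minimal face.
\end{proof}

The weights that occur are one-dimensional versions of the mediated sets of Reznick \cite{Reznick}. The construction in the next proof follows his sums of binomial squares.

\begin{proposition}\label{prop:med}
A weight vector belongs to the H\"older flag of some subspace if and only if each of its entries in $(0,1)$ is the midpoint of two unequal entries. For $n\ge2$, its entries then have a common denominator of at most $2^{n-2}$. There are $2^{O(n\log n)}$ such vectors and $2^{O(n^2)}$ types.
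\end{proposition}

\begin{proof}
Let $\mu\in(0,1)$ be a weight of a balanced flag. By \eqref{primes}, $\la X^\circ_{[2\mu]},S^\circ_{[2\mu]}\ra=0$. The diagonal block on $\{i\mid\lambda_i=\mu\}$ contributes a positive amount to this inner product. So there is another position $(j,k)$ of weight $2\mu$, and $\lambda_j<\mu<\lambda_k$.

Now suppose that the midpoint condition holds, and fix such a pair $(j_\mu,k_\mu)$ for each weight $\mu\in(0,1)$. Consider the random walk that moves from $\mu$ to $\lambda_{j_\mu}$ or $\lambda_{k_\mu}$ with equal probability. It is absorbed in $\{0,1\}$, so its transition matrix $P$ on the interior weights has spectral radius less than one. The interior weights solve a linear system with the integer matrix $2(I-P)$ and an integer right-hand side. Since $\det(I-P)=\exp(-\sum_{l\ge1}\tr P^l/l)\in(0,1]$, the bound on the denominator follows. The weight vector is determined by the multiplicities and the pairs $(j_\mu,k_\mu)$, apart from the two constant vectors. The numbers $d_c$ are then determined by a set of positions. This gives both counts.

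It remains to construct a subspace. Let $n_\mu$ be the multiplicity of $\mu$, and let $p>0$ solve $2(I-P^\top)p=(n_\mu)_\mu$. The matrix
\[
W:=I+\sum_\mu p_\mu(e_{j_\mu}-e_{k_\mu})(e_{j_\mu}-e_{k_\mu})^\top
\]
is positive definite. By the choice of $p$, the sum $\sum_{i,j}W_{ij}t^{\lambda_i+\lambda_j}$ has no term with exponent in $(0,2)$. Let $X^\circ$ be the all-ones matrix plus $\sigma I$, and put $S^\circ_{ij}:=W_{ij}/X^\circ_{ij}$. For small $\sigma>0$ both matrices are positive definite, and $\la X^\circ_{[c]},S^\circ_{[c]}\ra=0$ for $0<c<2$. So \eqref{bal} holds for $L=\spn\{X^\circ_{[c]}\mid c<2\}$ and $Q=I$.
\end{proof}

\subsection{Variational properties on a stratum}

\subsubsection{Regularity without qualification conditions}

The next lemma is the core of the paper. It plays the role that the two weak conditions play in \cite{BDFL}, but it holds for every subspace.

\begin{lemma}[rigidity]\label{lem:rigid}
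Let $Q$ be a frame of $V(L)$, and let $\cI$ be a basic set of $Q\cdot L$. Then the map
\[
\Bb_\lambda\ni B\mapsto\Phi_\cI\bigl(((I+B)Q)\cdot L\bigr)
\]
vanishes at $B=0$ and has an injective derivative there.
\end{lemma}

\begin{proof}
We may assume $Q=I$. The map vanishes at $0$ by Lemma~\ref{lem:tab}. Suppose that $B\neq0$ lies in the kernel of its derivative. Write $B=\sum_{\eta>0}B_\eta$, where $B_\eta$ is supported on the entries $(i,j)$ with $\lambda_i-\lambda_j=\eta$. From now on, let $\eta$ be the largest index with $B_\eta\neq0$.

We first show that $B_\eta$ generates symmetries of $\ini(L)$. For $b\in\cI$ and small $s$, write
\[
R^b((I+sB)\cdot L)=(I+sB)\cdot Y^b(s),\qquad Y^b(s)\in L,\quad Y^b(0)=R^b:=R^b(L).
\]
Differentiation at $s=0$ gives $\dot R^b=BR^b+R^bB^\top+\dot Y^b$. The matrix $\dot R^b$ vanishes on $\cI$. By the choice of $B$, it also vanishes at every other position of weight greater than $w(b)$. Thus $R^b$ and $\dot R^b$ both lie in $\Sy_{\le w(b)}$. It follows that $-\dot Y^b$ lies in $L\cap\Sy_{\le w(b)+\eta}$, and that its component of weight $w(b)+\eta$ is
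\[
B_\eta R^b_{[w(b)]}+R^b_{[w(b)]}B_\eta^\top .
\]
This matrix therefore belongs to $\ini(L)$. By Lemma~\ref{lem:tab}, the linear map $X\mapsto B_\eta X+XB_\eta^\top$ preserves $\ini(L)$. So does its exponential:
\[
T_s\cdot\ini(L)=\ini(L)\qquad\text{for all }s\in\R,\quad\text{where }T_s:=\exp(sB_\eta).
\]

Next we use positivity. The columns of $B_\eta$ indexed by $\gamma$ and its rows indexed by $\alpha$ are zero. Hence $T_s\cdot X^\circ_{[2]}=X^\circ_{[2]}$ and $T_s^\top\cdot S^\circ_{[0]}=S^\circ_{[0]}$. By \eqref{primes}, $\la T_s\cdot X',S'\ra=0$. Therefore
\[
\bigl\|(S^\circ)^{1/2}T_s(X^\circ)^{1/2}\bigr\|^2=\la T_s\cdot X^\circ,S^\circ\ra=\la X',S^\circ_{[0]}\ra+\la X^\circ_{[2]},S^\circ\ra ,
\]
and the right-hand side does not depend on $s$. So $T_s$ is bounded on $\R$. It is a polynomial in $s$, because $B_\eta$ is nilpotent. Hence it is constant and $B_\eta=0$, a contradiction.
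\end{proof}

\begin{theorem}\label{thm:strat}
The strata form a finite partition of $\Gr_d$. For every type $\tau$ that occurs, the following statements hold.
\begin{itemize}
\item[(a)] $\tM_\tau$ is an embedded analytic submanifold of $\Gr_d\times\Fl_\lambda$.
\item[(b)] The projection $\pi:(L,V)\mapsto L$ is an injective immersion of $\tM_\tau$ with image $\cM_\tau$, and
\begin{equation}\label{codim}
\codim\cM_\tau=\sum_{c<c'}d_c\,(N_{c'}-d_{c'})-\#\{(i,j)\mid\lambda_i>\lambda_j\}.
\end{equation}
\item[(c)] Let $\overline L\in\cM_\tau$, and let $\overline X$ have maximal rank in $\overline L\cap\Sy^n_+$. Then $(\overline L,V(\overline L))$ has a neighborhood $\mathcal U$ in $\tM_\tau$ such that $\pi(\mathcal U)$ is an embedded submanifold on which $V(L)$ is analytic. On $\pi(\mathcal U)$ there is also an analytic map $L\mapsto X_L$ with $X_{\overline L}=\overline X$, such that $X_L$ has maximal rank in $L\cap\Sy^n_+$.
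\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:flag} and Proposition~\ref{prop:med} give the finite partition. Fix $\overline L\in\cM_\tau$, a frame $Q$ of $V(\overline L)$, and a basic set $\cI$ of $Q\cdot\overline L$. Near $(\overline L,V(\overline L))$, the matrix $B\in\Bb_\lambda$ and the tableau of $L':=((I+B)Q)\cdot L$ are analytic coordinates on $\Gr_d\times\Fl_\lambda$.

(a) By Lemma~\ref{lem:tab}, $d_c(L')=d_c$ holds for all $c$ exactly when $\Phi_\cI(L')=0$. On this set $\ini(L')$ depends continuously on the tableau, by the same lemma. The strict conditions \eqref{bal} therefore persist near the base point. So $\tM_\tau$ is locally the coordinate subspace $\{\Phi_\cI=0\}$. Its codimension is
\[
e(\tau):=\sum_{c<c'}d_c(N_{c'}-d_{c'}).
\]

(b) The map $\pi$ is injective on $\tM_\tau$ by Theorem~\ref{thm:flag}. A tangent vector in the kernel of its differential leaves $L$ fixed and annihilates the derivative of $\Phi_\cI$. It is zero by Lemma~\ref{lem:rigid}. Hence $\dim\cM_\tau=\dim\Gr_d+\dim\Bb_\lambda-e(\tau)$.

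(c) An immersion is locally an embedding, which gives the first claim. Put
\[
X_L:=((I+B)Q)^{-1}\cdot\sum_{b\in\cI,\ w(b)=0}(Q\cdot\overline X)_b\,R^b(L').
\]
The sum lies in $L'\cap\Sy_0$ and equals $Q\cdot\overline X$ at the base point. Its $\alpha\alpha$-block stays positive definite nearby. Proposition~\ref{prop:eb}(a) completes the proof.
\end{proof}

\begin{remark}
In the language of \cite{BDFL}, the map $\pi$ from solutions to data is stratum-restricted strongly metrically regular at every point. As in that paper, the property is local in the lifted stratum. We do not claim that the sets $\cM_\tau$ are embedded or that they satisfy the frontier condition.
\end{remark}

\begin{example}\label{ex}
Take $f=0$ and
\[
g(x)=\begin{bmatrix}1&x_1&x_2\\x_1&x_2&0\\x_2&0&0\end{bmatrix}.
\]
The KKT pairs are $(0,-\sigma E_{33})$ with $\sigma\ge0$. At each of them the direction $((1,0),0)$ is tangent to the inertia stratum and is annihilated by the differential of $F$. In particular, the W-SOC fails at all of them.

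The subspace $L=\spn\{E_{11},E_{12},E_{22}+E_{13}\}$ is graded for $\lambda=(0,\frac12,1)$. Condition \eqref{bal} holds with $Q=I$,
\[
X^\circ=2E_{11}+E_{22}+E_{13}+E_{33},\qquad S^\circ=E_{11}+E_{22}-\tfrac12E_{13}+E_{33}.
\]
Here $d_0=d_{1/2}=d_1=1$. So $\theta(L)=1/4$, and the stratum has codimension $8-3=5$. For the basic set $\{(1,1),(1,2),(2,2)\}$, the components $R^{(1,1)}_{13}$, $R^{(1,2)}_{13}$ and $R^{(2,2)}_{23}$ of $\Phi_\cI((I+B)\cdot L)$ have the linear parts
\[
B_{31},\qquad B_{32}-2B_{21},\qquad B_{32}+B_{21}.
\]
These are independent, in agreement with Lemma~\ref{lem:rigid}.
\end{example}

\subsubsection{Nonsingular equations of polynomial size}

A vertex of a polyhedron solves a nonsingular linear system, however degenerate the vertex is. Rigidity yields a counterpart for spectrahedra.

\begin{theorem}\label{thm:system}
For each $n$ and $d$ there is a list of $2^{O(n^2)}$ polynomial systems with the following properties. Each system has $O(n^4)$ unknowns, among them $z$, and $O(n^4)$ equations of degree at most two. Each coefficient is $0$, $\pm1$ or a specified entry of some $M^k$. Whenever \eqref{lmi} is feasible, one of the systems has a real solution at which its Jacobian is injective and at which $z$ is a solution of \eqref{lmi} of maximal rank.

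In particular, if \eqref{prog} has a KKT pair, then some KKT pair is part of a nonsingular solution of a square system of $O((n+m)^4)$ quadratic equations.
\end{theorem}

\begin{proof}
A system is labeled by a weight vector $\lambda$ as in Proposition~\ref{prop:med}, a permutation matrix $Q$, and a set $\cI$ of $d$ positions. There are $2^{O(n^2)}$ labels. Let $\cI_0$ be the set of positions of weight $0$ in $\cI$. The first group of unknowns consists of $B\in\Bb_\lambda$ and, for $b\in\cI$, of $u^b\in\R^d$ and $Y^b,Z^b,R^b\in\R^{n\times n}$. The equations are
\begin{gather}
Q\cdot M(u^b)=Y^b,\quad(I+B)Y^b=Z^b,\quad Z^b(I+B)^\top=R^b,\quad R^b_b=1,\quad R^b_a=0\ \ (a\in\cI\setminus\{b\}),\label{s1}\\
R^b_a=0\qquad(a\notin\cI,\ w(a)>w(b)).\label{s2}
\end{gather}
The second group consists of $\xi\in\R^{\cI_0}$, $G,W\in\R^{|\alpha|\times|\alpha|}$, $u\in\R^d$ and $z$. The equations are
\begin{gather}
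G=\sum_{b\in\cI_0}\xi_bR^b_{\alpha\alpha},\qquad GW=I,\qquad\tr(WR^b_{\alpha\alpha})=\tr R^b_{\alpha\alpha}\quad(b\in\cI_0),\label{s3}\\
u=\sum_{b\in\cI_0}\xi_bu^b,\qquad u_0z=(u_1,\dots,u_{d-1}).\label{s4}
\end{gather}
Since $d\le N$, the size and the coefficients are as stated.

Suppose that \eqref{lmi} is feasible, and let $\lambda$ be the weight vector of $V(L)$. Block Gaussian elimination with column pivoting, from the last block of rows upward, turns any frame of $V(L)$ into a frame $(I+B^*)Q$ with $B^*\in\Bb_\lambda$ and $Q$ a permutation matrix. Let $\cI$ be a basic set of $L':=((I+B^*)Q)\cdot L$. For $B$ near $B^*$, \eqref{s1} is a nonsingular linear system in $(u^b,Y^b,Z^b,R^b)$, and its solution is the tableau. Then \eqref{s2} reads $\Phi_\cI(((I+B)Q)\cdot L)=0$. We have
\begin{equation}\label{recenter}
I+B=\bigl(I+(B-B^*)(I+B^*)^{-1}\bigr)(I+B^*),
\end{equation}
and right multiplication by $(I+B^*)^{-1}$ is an automorphism of $\Bb_\lambda$. By Lemma~\ref{lem:rigid}, the equations \eqref{s1}--\eqref{s2} have a solution with $B=B^*$ at which their Jacobian is injective.

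The matrices $R^b$ with $b\in\cI_0$ form a basis of $L'\cap\Sy_0$. By Proposition~\ref{prop:eb}(a), some $\xi$ makes $G$ positive definite. Let $\xi$ minimize $\tr G-\log\det G$, and put $W=G^{-1}$. Then \eqref{s3} holds. With the first group of unknowns fixed, the linearization of \eqref{s3} gives $\dot W=-W\dot GW$ and $\tr(W\dot GW\dot G)=0$. Hence $\dot G$, $\dot W$ and $\dot\xi$ vanish. The matrix $M(u)$ has maximal rank in $L\cap\Sy^n_+$, so $u_0>0$. Thus \eqref{s4} determines a solution $z$ of maximal rank, and its linearization forces $\dot u=0$ and $\dot z=0$.

For the last assertion, apply this to \eqref{kktlmi} and keep a maximal set of equations with independent gradients.
\end{proof}

The square subsystem allows one to refine a solution by Newton's method. It is not by itself a certificate of feasibility, since it does not verify the discarded equations.

\subsection{Variational properties across strata}

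We now compare the strata by size. The idea is that every weight in $(0,1)$ forces both a basic and a nonbasic position, and that these contribute many terms to \eqref{codim}. In this subsection the constants in $O(\cdot)$ are absolute.

\begin{lemma}\label{lem:count}
Let $\tau$ be a type that occurs, with distinct weights $0=\mu_0<\dots<\mu_s=1$. Put
\[
\ell(c):=\min\bigl\{\#\{i\mid2\mu_i<c\},\ \#\{i\mid2\mu_i>c\}\bigr\}.
\]
Then
\[
\codim\cM_\tau\ \ge\sum_{0\le j<k\le s}\max\{\ell(\mu_j+\mu_k)-2,\,0\}-3 .
\]
\end{lemma}

\begin{proof}
Fix a basic set $\cI$. Then $e(\tau)$ is the number of pairs $(b,a)$ with $b\in\cI$, $a\notin\cI$ and $w(b)<w(a)$. The components $X^\circ_{[2\mu_i]}$ and $S^\circ_{[2\mu_i]}$ are nonzero. By \eqref{primes}, we can therefore mark one position of weight $2\mu_i$ in $\cI$ for each $i<s$, and one position of weight $2\mu_i$ outside $\cI$ for each $i>0$.

Every position of weight $c$, whether in $\cI$ or not, forms such a pair with at least $\ell(c)$ marked positions. When we sum over all positions, a pair is counted twice only if both of its members are marked. There are $s(s+1)/2$ pairs of that kind. Hence
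\[
e(\tau)\ge\sum_a\ell(w(a))-\frac{s(s+1)}2 .
\]
The number subtracted in \eqref{codim} counts the positions whose two indices have different weights. Each of them has $\ell\ge1$, because
\begin{equation}\label{ell}
\ell(\mu_j+\mu_k)\ge\min\{j,s-k\}+1\qquad(j<k).
\end{equation}
Keep one such position for each $j<k$, and one diagonal position for each weight. This gives
\[
\codim\cM_\tau\ge\sum_{j<k}\bigl(\ell(\mu_j+\mu_k)-2\bigr)+\sum_{j=0}^s\min\{j,s-j\}.
\]
By \eqref{ell}, a negative term of the first sum equals $-1$ and has $j=0$ or $k=s$. There are at most $2s-1$ of these. The second sum is $\lfloor s^2/4\rfloor\ge2s-4$.
\end{proof}

\begin{proposition}\label{prop:cube}
Let $r$ be a positive integer. The least codimension, over all $n$ and $d$, of a stratum with $\theta<2^{-r}$ is $r^3/8+O(r^2)$.
\end{proposition}

\begin{proof}
Both bounds use the estimate $\sum_{k=1}^rk\min\{k,r-k\}=r^3/8+O(r^2)$.

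\emph{Lower bound.} Let $\theta<2^{-r}$. The weights are neither all $0$ nor all $1$, so by Proposition~\ref{prop:med} their distinct values are $0=\mu_0<\dots<\mu_s=1$. Since $c_*\ge\mu_1$, we have $\mu_1<2^{1-r}$. The midpoint condition gives $\mu_{i+1}\le2\mu_i$ for $1\le i<s$. Hence each interval $(2^{l-r-1},2^{l-r}]$ with $1\le l\le r$ contains a weight $\nu_l$.

Let $1\le j<k\le r$. The number $\nu_j+\nu_k$ exceeds $0$ and $2\nu_1,\dots,2\nu_{k-2}$. It is smaller than $2\nu_k,\dots,2\nu_r$. Thus $\ell(\nu_j+\nu_k)\ge\min\{k-1,r-k+1\}$, and Lemma~\ref{lem:count} gives
\[
\codim\cM_\tau\ge\sum_{k=2}^r(k-1)\min\{k-3,r-k-1\}-3=\frac{r^3}8-O(r^2).
\]

\emph{Upper bound.} Put $s=r+2$, and index rows and columns by $0,\dots,s$. Let $\lambda_0=0$ and $\lambda_k=2^{k-s}$ for $k\ge1$. Let $L$ be spanned by
\[
E_{00},\qquad E_{kk}+E_{0,k+1}\quad(1\le k<s),\qquad E_{jk}\quad(1\le j<k\le s,\ k>s/2).
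\]
This subspace is graded. Condition \eqref{bal} holds with $Q=I$ and
\[
X^\circ=sE_{00}+\sum_{k=1}^{s-1}(E_{kk}+E_{0,k+1})+E_{ss},\qquad
S^\circ=sE_{00}+\sum_{k=1}^{s-1}(E_{kk}-\tfrac12E_{0,k+1})+E_{ss}.
\]
Both matrices are positive definite by a Schur complement. Here $c_*=2\lambda_1$, so $\theta(L)=2^{-r-1}$.

A basic set consists of the positions $(k,k)$ with $0\le k<s$ and the positions $(j,k)$ with $1\le j<k$ and $k>s/2$. Call a position $(j,k)$ ordinary if $1\le j<k$, and special otherwise. An ordinary position $(j,k)$ has weight in $(\lambda_k,2\lambda_k)$. So no pair counted by $e(\tau)$ consists of two ordinary positions. There are $O(s^2)$ pairs of two special positions. An ordinary position $(j,k)$ is paired with $k$ special positions if $k\le s/2$, and with $s-k+1$ of them otherwise. Therefore
\[
\codim\cM_\tau\le e(\tau)=\sum_{k\le s/2}(k-1)k+\sum_{s/2<k\le s}(k-1)(s-k+1)+O(s^2)=\frac{r^3}8+O(r^2).\qedhere
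\]
\end{proof}

\begin{corollary}
The least codimension, over all $n$ and $d$, of the set of subspaces of singularity degree at least $s$ lies between $s^3/12-O(s^2)$ and $s^3/8+O(s^2)$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:eb}(c), such a subspace has at least $s$ distinct positive weights. Now use Lemma~\ref{lem:count}, \eqref{ell} and $\sum_{0\le j<k\le s}\min\{j,s-k\}=s^3/12+O(s^2)$. For the upper bound, Sturm's theorem \cite{Sturm} states that singularity degree at most $s$ implies $\theta(L)\ge2^{-s}$. So Proposition~\ref{prop:cube} applies with $r=s$.
\end{proof}

We return to the KKT mapping \eqref{kkt}. Let $\Db_{n,m}$ be the space of data $(A_0,\dots,A_m,h)$ of linear SDPs. A problem with a KKT pair has an \emph{error bound of order $\theta$} if, on every bounded set, $\dist(z,F^{-1}(0))\le\kappa\|F(z)\|^\theta$ for some $\kappa$. Let $\mathcal E_r(n,m)\subseteq\Db_{n,m}$ be the semialgebraic set of problems that have a KKT pair but no error bound of order $2^{-r}$. The following theorem is deduced from Proposition~\ref{prop:cube} in Appendix~\ref{app:cube}.

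\begin{theorem}\label{thm:cube}
For positive integers $r$,
\[
\min_{n,m}\ \codim\mathcal E_r(n,m)=\frac{r^3}8+O(r^2).
\]
\end{theorem}

\begin{corollary}\label{cor:family}
There are absolute constants $\kappa_1,\kappa_2>0$ with the following properties.
\begin{itemize}
\item[(a)] Let $n,m,k\ge1$, and let $\omega:\R^k\to\Db_{n,m}$ be a $C^1$ family of linear SDPs. For almost every $\zeta\in\Db_{n,m}$, every member of the family $\omega+\zeta$ that has a KKT pair has an error bound of order $\kappa_14^{-k^{1/3}}$.
\item[(b)] For every large $k$ there are $n$, $m$ and an affine family $\omega:\R^k\to\Db_{n,m}$ such that, for all small $\zeta$, some member of $\omega+\zeta$ has a KKT pair but no error bound of order $\kappa_24^{-k^{1/3}}$.
\end{itemize}
\end{corollary}

\begin{proof}
The family $\omega+\zeta$ meets $\mathcal E_r$ exactly when $\zeta$ lies in the image of the map $\mathcal E_r\times\R^k\ni(\chi,p)\mapsto\chi-\omega(p)$. For (a), Theorem~\ref{thm:cube} provides $r\le2k^{1/3}+O(1)$ with $\codim\mathcal E_r(n,m)>k$. The image is then a null set. For (b), it provides $r\ge2k^{1/3}-O(1)$ and $n,m$ with $\codim\mathcal E_r(n,m)\le k$. Let $\omega$ cross a submanifold of $\mathcal E_r$ of this codimension transversally. The map is a submersion at the crossing, so its image contains a neighborhood of $0$.
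\end{proof}

\section{A globalized Gauss--Newton method based on the H\"older flag}\label{sec:alg}

By Lemma~\ref{lem:rigid}, the Gauss--Newton method for $\Phi_\cI=0$ converges quadratically once the type and an approximate frame are known. We obtain both from the path \eqref{path}. The algorithm uses only the four arithmetic operations and comparisons of real numbers, each at unit cost.

\subsection{The algorithm formulation}

\paragraph{The path step.}
Put $\varepsilon_k:=(1-\frac1{8n})^k$ and $Y_0:=I$. Let $Y_k$ be the result of one full Newton step from $Y_{k-1}$ for minimizing $\varepsilon_k\tr Y-\log\det Y$ over $I+L$. Set $X_k:=\varepsilon_kY_k$ and $t_k:=\sqrt{\varepsilon_k}$. The number $t_k$ is used only in the analysis.

\paragraph{The identification step.}
From $X_k$ we compute a frame, an ordering of the positions and a set $\cI$.
\begin{enumerate}
\item An $LDL^\top$ factorization with diagonal pivoting gives $Q_k\cdot X_k=\Delta=\Diag(\delta_1,\dots,\delta_n)$ with $\delta_1\ge\dots\ge\delta_n>0$. Here $Q_k^{-1}$ is a row permutation of a unit lower triangular matrix with entries in $[-1,1]$.
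\item Sort the positions $(i,j)$ by increasing $\delta_i\delta_j$. Cut the list into \emph{classes} wherever the ratio of two consecutive values exceeds $k$. Write $a\vartriangleright b$ if the class of $a$ precedes the class of $b$.
\item Attach to each position $a$ the vector $\rho_a(Q_k)$, where $\rho_a(Q):=((Q\cdot M^l)_a)_{l=0}^{d-1}$. Start with $\cI=\emptyset$ and treat the classes in order. In each class, repeatedly add to $\cI$ a position whose vector is farthest from the span of the vectors already chosen, as long as the squared distance exceeds $1/k$.
\end{enumerate}

\paragraph{The Gauss--Newton step.}
Let $B$ range over the matrices with $B_{ij}=0$ unless $(i,i)\vartriangleright(j,j)$. Let $R^b(B)$ be the tableau matrices of $((I+B)Q_k)\cdot L$ for the set $\cI$. Define $u^b(B)$ by $R^b(B)=((I+B)Q_k)\cdot M(u^b(B))$. With $\cI_0$ the part of $\cI$ in the last class, put
\[
\Psi(B):=\bigl(R^b_a(B):b\in\cI,\ a\notin\cI,\ a\vartriangleright b\bigr),\qquad u(B):=\sum_{b\in\cI_0}\Delta_b\,u^b(B),
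\]
and $z(B):=(u_1(B),\dots,u_{d-1}(B))/u_0(B)$. The step is
\begin{equation}\label{gn}
B^{j+1}=B^j-(J^*J)^{-1}J^*\Psi(B^j),\qquad J:=\Psi'(B^j).
\end{equation}
It is void if $B$ has no free entries.

\begin{algorithm}[H]
\caption{Gauss--Newton method on the H\"older flag for \eqref{lmi}}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State Perform the path step and the identification step. Set $B^0=0$.
\For{$j=0,1,\dots$}\Comment{run $k$}
\State Compute $z^j:=z(B^j)$, and compute $B^{j+1}$ from \eqref{gn}.
\State Abandon the run if one of these is undefined, or if $M(1,z^j)+2^{-2^j}I\not\succ0$.
\State Abandon the run if $j\ge1$ and $\|z^j-z^{j-1}\|>2^{-2^j}$.
\State Output $z^j$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The thresholds $k$ and $1/k$ change more slowly than any power of $t_k$. For this reason the method needs no parameter adapted to the unknown solution.

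\subsection{The convergence analysis}

The next lemma shows that the identification step is eventually correct, with uniform bounds. Its proof is in Appendix~\ref{app:id}.

\begin{lemma}\label{lem:id}
Let \eqref{lmi} be feasible, and let $\lambda$ be the weight vector of $V(L)$. The path steps are well defined. There are $\eta>0$ and a compact set $\mathcal Q$ of frames of $V(L)$ such that the following statements hold for all large $k$, with constants independent of $k$.
\begin{itemize}\itemsep0pt
\item[(a)] $a\vartriangleright b$ if and only if $w(a)>w(b)$.
\item[(b)] There is a $B^*\in\Bb_\lambda$ with $\|B^*\|=O(t_k^\eta)$ and $Q^*:=(I+B^*)Q_k\in\mathcal Q$.
\item[(c)] $\cI$ is a basic set of $Q^*\cdot L$, and $|\det(\rho_b(Q^*))_{b\in\cI}|$ is bounded away from zero.
\item[(d)] $M(u(B^*))$ has maximal rank in $L\cap\Sy^n_+$, and $u_0(B^*)$ is bounded away from zero.
\end{itemize}
\end{lemma}

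\begin{theorem}\label{thm:alg}
Suppose that \eqref{lmi} is feasible. Then Algorithm~\ref{alg} abandons only finitely many runs. The iterates of its last run converge to a solution $z^*$ of \eqref{lmi}, and
\[
\|z^j-z^*\|\le2^{-2^j}\qquad\text{for all }j\ge0 .
\]
Each path, identification or Gauss--Newton step, including the tests, takes $O(n^8)$ operations with an absolute constant.

In particular, for every problem \eqref{prog} with a KKT pair, the algorithm applied to \eqref{kktlmi} comes within distance $\epsilon\in(0,1/4)$ of a fixed KKT pair in $K+O((n+m)^8\log\log(1/\epsilon))$ operations, where $K$ depends only on the data.
\end{theorem}

\begin{proof}
Suppose that some run is never abandoned. Its iterates form a Cauchy sequence whose limit $z^*$ satisfies $\|z^j-z^*\|\le\sum_{i>j}2^{-2^i}\le2^{-2^j}$. The definiteness test gives $M(1,z^*)\succeq0$. This holds whether or not the run has the correct type. It remains to show that run $k$ is never abandoned when $k$ is large.

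By Lemma~\ref{lem:id}(a), $B$ then ranges over $\Bb_\lambda$ and $\Psi(B)=\Phi_\cI(((I+B)Q_k)\cdot L)$. By parts (b) and (c), the pairs $(Q^*,\cI)$ lie in a compact set of pairs to which Lemma~\ref{lem:rigid} applies. In view of \eqref{recenter}, we have $\Psi(B^*)=0$, and there is a ball around $B^*$, of radius independent of $k$, on which the following holds uniformly in $k$: the first two derivatives of $\Psi$ are bounded, and the smallest singular value of $\Psi'$ is bounded away from zero. By part (d), we may assume that $z(\cdot)$ is uniformly Lipschitz on this ball.

For $B^j$ in the ball, \eqref{gn} gives
\[
B^{j+1}-B^*=(J^*J)^{-1}J^*\bigl(\Psi(B^*)-\Psi(B^j)-J(B^*-B^j)\bigr)=O(\|B^j-B^*\|^2).
\]
Moreover $\|B^0-B^*\|=O(t_k^\eta)$. By induction, there is a constant $\kappa\ge1$ such that for all large $k$
\[
\|z^j-z(B^*)\|\le\kappa\,(\kappa t_k^\eta)^{2^j}\qquad(j\ge0).
\]
The point $z(B^*)$ solves \eqref{lmi} by part (d), and $t_k\to0$. So for large $k$ both tests are passed for every $j$.

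We finally count operations, using $d\le N=O(n^2)$. A path step, an identification step and an evaluation of the tableau each take $O(n^6)$ operations. So does each of the $O(n^2)$ partial derivatives of the tableau. The matrix $J$ has $O(n^4)$ rows and $O(n^2)$ columns, so \eqref{gn} takes $O(n^8)$ operations. The tolerances are updated by squaring, and definiteness is tested by an $LDL^\top$ factorization.
\end{proof}

\begin{remark}
The rate concerns the distance to an exact solution, not the residual. The proof also shows that a run started at any sufficiently large $k$ converges to the H\"older flag and to a solution of maximal rank. An earlier run may succeed with another solution. The theorem is about exact arithmetic and gives no bound on $K$, so it does not place semidefinite feasibility in polynomial time.
\end{remark}

\section{Conclusion}\label{sec:conc}

For affine semidefinite constraints, stratum-restricted regularity needs no hypothesis once the data are stratified and the degenerate block is resolved by its H\"older exponents. The resulting strata are finite in number, smooth as immersed submanifolds, and of known codimension. For linear and convex quadratic programs with a KKT pair, this gives nonsingular optimality equations of polynomial size and a quadratically convergent method with steps of polynomial cost. For linear objectives it also gives the sharp order $4^{-k^{1/3}}$ of the worst error bound in generic $k$-parameter families.

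Three questions remain. The first is to bound the length of the identification phase by a condition number that is finite on every stratum. The second is to describe the closure relations among the strata. The third is to find nonlinear constraints $g$ that admit a similar theory. Some restriction is needed for the present approach, since nonlinear semidefinite constraints can express arbitrary smooth equations, while our proofs rely on the orthogonality of $L$ and $L^\perp$.

\appendix

\section{Proof of the codimension law for the KKT mapping}\label{app:cube}

For data $\omega\in\Db_{n,m}$ and $v\in\R$, consider the affine sets
\[
\mathcal P:=\{g(x)\mid\la h,x\ra=v\},\qquad\mathcal D:=\{Y\in\Sy^n\mid\cA Y=h,\ \la A_0,Y\ra=-v\}.
\]
Let $L_P(\omega,v)$ and $L_D(\omega,v)$ be their linear spans, where the span of the empty set is $\{0\}$.

\begin{lemma}\label{lem:transfer}
Suppose that the linear SDP $\omega$ has a KKT pair, and let $v$ be its optimal value. Then it has an error bound of order $\theta:=\min\{\theta(L_P),\theta(L_D)\}$.
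\end{lemma}

\begin{proof}
For all $x$ and $Y$,
\begin{equation}\label{gap}
\la g(x),Y\ra=\la A_0,Y\ra+\la h,x\ra+\la x,\cA Y-h\ra .
\end{equation}
Hence $F^{-1}(0)$ is the product of $\{x\mid g(x)\succeq0,\ \la h,x\ra=v\}$ and $-(\mathcal D\cap\Sy^n_+)$. Fix a KKT pair $(\overline x,-\overline Y)$.

Let $z=(x,y)$ lie in a bounded set and put $\varrho:=\|F(z)\|$. It suffices to treat small $\varrho$. Write $g(x)+y=S-Y$ with $S,Y\succeq0$ and $\la S,Y\ra=0$. Then $g(x)=S+O(\varrho)$, $y=-Y+O(\varrho)$ and $\cA Y=h+O(\varrho)$. Applying \eqref{gap} to $(x,\overline Y)$, $(\overline x,Y)$ and $(x,Y)$ gives
\[
\la h,x\ra-v\ge-O(\varrho),\qquad\la A_0,Y\ra+v\ge-O(\varrho),\qquad\la h,x\ra+\la A_0,Y\ra=O(\varrho).
\]
So the left-hand sides of the two inequalities are $O(\varrho)$ in absolute value. The distance to the solution set of a consistent linear system is at most a multiple of the residual, with a factor that depends only on the matrix. Therefore $\dist(S,\mathcal P)$ and $\dist(Y,\mathcal D)$ are $O(\varrho)$.

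By Proposition~\ref{prop:eb}(b), some $\widehat S\in L_P\cap\Sy^n_+$ is within $O(\varrho^\theta)$ of $S$. Either $\mathcal P=L_P$, or $\mathcal P=\{X\in L_P\mid\psi(X)=1\}$ for a linear functional $\psi$. In the second case $\psi(\widehat S)=1+O(\varrho^\theta)$, and we divide $\widehat S$ by this number. In both cases we may assume $\widehat S\in\mathcal P\cap\Sy^n_+$. The consistent system $g(\widehat x)=\widehat S$, $\la h,\widehat x\ra=v$ has a solution within $O(\varrho^\theta)$ of $x$. The same rescaling argument gives $\widehat Y\in\mathcal D\cap\Sy^n_+$ within $O(\varrho^\theta)$ of $Y$. Then $(\widehat x,-\widehat Y)$ is a KKT pair within $O(\varrho^\theta)$ of $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $\chi_r=r^3/8+O(r^2)$ be the least codimension in Proposition~\ref{prop:cube}.

\emph{Lower bound.} The group of all invertible linear maps of $\Sy^n$ acts on the data through $A_0,\dots,A_m$. It acts transitively on each $\Gr_d$. The semialgebraic map $L_P:\Db_{n,m}\times\R\to\bigcup_d\Gr_d$ is equivariant. So is $L_D$, if the group acts on subspaces by inverse adjoints. For each of the two maps, all fibers over a given $\Gr_d$ therefore have the same dimension. It follows that the pairs $(\omega,v)$ with $\min\{\theta(L_P),\theta(L_D)\}<2^{-r}$ form a set of codimension at least $\chi_r$ in $\Db_{n,m}\times\R$. By Lemma~\ref{lem:transfer}, its projection to $\Db_{n,m}$ contains $\mathcal E_r(n,m)$. Thus $\codim\mathcal E_r(n,m)\ge\chi_r-1$.

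\emph{Upper bound.} Let $\cM_\tau\subseteq\Gr_d$ be the stratum constructed in the proof of Proposition~\ref{prop:cube}. It has $n=r+3$ and $\theta=2^{-r-1}$. Take $m=d$, and consider the data with $A_0=0$ and $h=0$ for which $A_1,\dots,A_d$ is a basis of some $L\in\cM_\tau$. They form a set of codimension $\codim\cM_\tau+N+d=r^3/8+O(r^2)$.

Each of these problems has the KKT pair $(0,0)$, and $\|F(x,0)\|=\dist(g(x),\Sy^n_+)$. Suppose that one of them had an error bound of order $2^{-r}$. Given $Y\succeq0$ with $\|Y\|\le1$, let $g(x)$ be the projection of $Y$ onto $L$. Then $x$ is bounded and $\|F(x,0)\|\le\dist(Y,L)$. The error bound at $(x,0)$ would give $\dist(Y,L\cap\Sy^n_+)\le\kappa\dist(Y,L)^{2^{-r}}$ with $\kappa$ independent of $Y$. This contradicts Proposition~\ref{prop:eb}(b). So all these problems lie in $\mathcal E_r(n,m)$.
\end{proof}

\section{Proof of the identification lemma}\label{app:id}

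We use two facts about a nondegenerate standard self-concordant function whose Newton decrement at a point is $\vartheta<1$ \cite[Section~4.1]{Nesterov}. The full Newton step stays in the domain, and the new decrement is at most $(\vartheta/(1-\vartheta))^2$. The distance from the point to the minimizer, in the Hessian norm at the point, is at most $\vartheta/(1-\vartheta)$.

\begin{proof}[Proof of Lemma~\ref{lem:id}]
The decrement of $\varepsilon\tr Y-\log\det Y$ on $I+L$ is the norm of the projection of $I-\varepsilon Y$ onto $Y^{-1/2}\cdot L$. It vanishes for $Y=I$ and $\varepsilon=1$. Multiplying $\varepsilon$ by $1-\frac1{8n}$ increases it by at most $\sqrt n/(8n)\le1/8$. A Newton step reduces a decrement of at most $1/4$ to at most $1/9$. By induction, $Y_k$ is well defined and has decrement at most $1/8$ for $\varepsilon_k$. The minimizer is $X(t_k)/\varepsilon_k$, so $\frac67X_k\preceq X(t_k)\preceq\frac87X_k$. Writing $t=t_k$, we obtain from Theorem~\ref{thm:flag} that
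\begin{equation}\label{Xk}
\overline Q\cdot X_k\asymp D_t^2 .
\end{equation}
Let $\eta$ be the smallest positive difference of two weights, or $1$ if there is none.

\textbf{(a)} The matrices $W:=Q_k\overline Q^{-1}$ and their inverses are bounded, and $\Delta=W\cdot(\overline Q\cdot X_k)$. By \eqref{Xk} and the Courant--Fischer theorem, $\delta_i\asymp t^{2\lambda_i}$. Thus $\delta_i\delta_j\asymp t^{2w(a)}$ for $a=(i,j)$. The ratio of two such values is bounded if their weights agree. Otherwise the larger exceeds the smaller by a factor that grows geometrically in $k$. So for large $k$ the classes are the sets of positions of equal weight, in order of decreasing weight.

\textbf{(b)} By \eqref{Xk}, $\delta_i\asymp\sum_jW_{ij}^2t^{2\lambda_j}$. Hence $W_{ij}=O(t^{\lambda_i-\lambda_j})$, and $W$ differs from its block upper triangular part $U$ by $O(t^\eta)$. In particular $U^{-1}$ is bounded and $WU^{-1}=I+O(t^\eta)$. The block LU factorization of this matrix yields $B^*\in\Bb_\lambda$ with $\|B^*\|=O(t^\eta)$ such that $(I+B^*)W$ is block upper triangular. So $Q^*$ is a frame of $V(L)$. These frames and their inverses are bounded, and hence they lie in a compact set $\mathcal Q$ of frames.

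\textbf{(c)} Put $r_c:=\sum_{c'\ge c}d_{c'}$. For every $Q\in\mathcal Q$, the matrix with the rows $\rho_a(Q)$, $w(a)\ge c$, has rank $r_c$. By compactness and (b), there is a $\sigma>0$ such that for large $k$ the corresponding matrix for $Q_k$ has $r_c$ singular values of at least $\sigma$, while the others are $O(t^\eta)$.

We show by induction that exactly $r_c$ positions have been chosen when the class of weight $c$ is finished, each at distance at least $\sigma/\sqrt N$ from the span of its predecessors. Suppose first that fewer than $r_c$ have been chosen. Then some vector of weight at least $c$ has distance at least $\sigma/\sqrt N$ from their span. For large $k$ its squared distance exceeds $1/k$, so it does not belong to a finished class. The procedure therefore adds a position at no smaller distance. Suppose next that $r_c$ positions have been chosen. Their vectors span a volume of at least $(\sigma/\sqrt N)^{r_c}$, whereas any $r_c+1$ vectors of weight at least $c$ span a volume $O(t^\eta)$. So every remaining squared distance is $O(t^{2\eta})<1/k$, and the class is finished.

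Thus $\cI$ contains $d_c$ positions of weight $c$, and $|\det(\rho_b(Q_k))_{b\in\cI}|\ge(\sigma/\sqrt N)^d$. Replacing $Q_k$ by $Q^*$ changes the determinant by $O(t^\eta)$.

\textbf{(d)} Feasibility implies $\alpha\ne\emptyset$, so the last class has weight $0$. The matrices $X_k$ are bounded and lie in $L+t^2I$. By Proposition~\ref{prop:eb}(b), there is an $\widehat X\in L\cap\Sy^n_+$ with $\widehat X=X_k+o(1)$. Then $Q^*\cdot\widehat X=\Delta+o(1)$, and by Proposition~\ref{prop:eb}(a),
\[
Q^*\cdot\widehat X=\sum_{b\in\cI_0}(Q^*\cdot\widehat X)_b\,R^b(B^*).
\]
The matrices $R^b(B^*)$ are bounded by (c). Hence
\[
Q^*\cdot M(u(B^*))=\sum_{b\in\cI_0}\Delta_bR^b(B^*)=\Delta+o(1).
\]
This matrix lies in $\Sy_0$, and $\delta_i\asymp1$ for $i\in\alpha$. So for large $k$ the matrices $M(u(B^*))$ lie in a compact set of elements of maximal rank in $L\cap\Sy^n_+$. By Section~\ref{sec:red}, $u_0$ is positive on this set, and therefore bounded away from zero.
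\end{proof}

\end{document}
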